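\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf A Direct Convergence Proof for the Kernel Gain
Function Approximation in the Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the kernel-based algorithm of Taghvaei and
Mehta for the gain function of the feedback particle filter. Their main
theorem states that, at a fixed bandwidth, the solution of an empirical
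fixed-point equation converges almost surely, uniformly on compact sets.
A direct proof is presented. A change of unknown turns the empirical
equation and its limit into linear equations on one Hilbert space. The
coefficients converge in norm by the law of large numbers, and the
theorem follows from continuity of the inverse. The proof covers a
density supported on the whole space, every bandwidth, an unbounded
observation function, and the exact forcing term.
\end{abstract}

\section{Introduction}

The problem studied here comes from continuous-time nonlinear filtering.
A hidden state $X_t\in\R^d$ is observed through
\[
\ud Z_t=h(X_t)\ud t+\ud W_t,
\]
where $W$ is a Wiener process. The feedback particle filter~\cite{YMM}
represents the posterior density $\rho$ by $N$ particles, and steers each
particle by the product of an innovation and a gain. The gain is
$\nabla\phi$, where
\begin{equation}
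-\frac1\rho\nabla\cdot(\rho\nabla\phi)=h-\int h\rho\ud x .
\label{eq:poisson}
\end{equation}
An implementation has to compute $\phi$ from the particles alone.

Taghvaei and Mehta~\cite{TM} write~\eqref{eq:poisson} as a fixed-point
equation for a semigroup. They replace the semigroup by the diffusion
map~\cite{CL} of bandwidth $\epsilon$, and then replace the diffusion map
by an $N\times N$ Markov matrix. Their Theorem~1 asserts that both
approximate equations have unique zero-mean solutions, and that the
second solution converges to the first as $N\to\infty$.

The argument in~\cite{TM} has two stages. The diffusion map is shown to
be compact (for small $\epsilon$) and strictly contractive on zero-mean
functions. Convergence is then sketched using the approximation theory of
collectively compact operators~\cite{HPC}, a method also used for
spectral clustering~\cite{LBB}. The sketch works with functions on a
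compact set, although the particles range over $\R^d$, and it does not
treat the dependence of the forcing term on $N$. Taghvaei, Mehta and Meyn
gave formal error estimates in~\cite{TMM17}. In~\cite[Thm.~4.4]{TMM20}
they proved convergence for a compactly supported density, with the
forcing term simplified to $\epsilon h$. Pathiraja and
Stannat~\cite[Sec.~1.3]{PS} list convergence on unbounded domains as an
open question.

The contribution of this paper is a proof of the whole theorem from a
single formula,~\eqref{eq:formula} below, which solves the empirical
equation and its limit alike. The formula involves the inverse of an
operator on a Hilbert space that does not depend on the particles, and
this operator converges in norm. No contraction estimate, Lyapunov
function, equicontinuity argument or collective compactness is needed.
Two elementary estimates handle the Gaussian tails and the exact forcing
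term. In the setting of~\cite[Thm.~4.4]{TMM20} both can be skipped
(Remark~\ref{rem:short}).

Several ingredients are borrowed. Moving a graph Laplacian to a
reproducing kernel Hilbert space in order to obtain norm convergence is
the method of Rosasco, Belkin and De~Vito~\cite{RBD}, who assume weights
bounded away from zero; see also~\cite{SZ}. The rank-one correction
in~\eqref{eq:A} is that of the fundamental matrix of a Markov
chain~\cite{KS}. The covering bound~\eqref{eq:cover} comes from
distribution-free kernel regression~\cite{DW,SS}. The diffusion map of a
Gaussian density was computed in~\cite{TMM17}.

Sec.~\ref{sec:prelim} fixes the assumptions and lists the textbook
results that are used. Sec.~\ref{sec:kernel} presents three propositions
and the theorem. The proofs are in the Appendix.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Let $\mu$ be a probability measure on $\R^d$ with density $\rho$. The
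particles $X^1,X^2,\ldots$ are independent with law $\mu$, and
$\mu^N:=\frac1N\sum_{i=1}^N\delta_{X^i}$. There are two assumptions.
\begin{itemize}
\item[(i)] {\bf Assumption A1:} $\rho$ is a nondegenerate Gaussian
density multiplied by $e^{-V}$, where $V$ is bounded.
\item[(ii)] {\bf Assumption A2:} $h$ is a locally bounded Borel function
in $L^2(\mu)$.
\end{itemize}
Both follow from the standing assumptions of~\cite{TM}, where $V$ also
has two bounded derivatives and $h$ is $C^1$ with mean zero.

\newP{Gaussian kernel} For $s>0$ and a measure $\lambda$, set
\[
g_s(x,y):=e^{-\frac{|x-y|^2}{4s}},\quad
G_s\lambda(x):=\int g_s(x,y)\ud\lambda(y).
\]
The measure with density $f$ with respect to $\lambda$ is written
$f\lambda$. For positive measures, symmetry of the kernel gives
\begin{equation}
\int G_s\lambda\ud\lambda'=\int G_s\lambda'\ud\lambda .
\label{eq:sym}
\end{equation}

Let $\cH_s$ be the reproducing kernel Hilbert space of
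$g_s$~\cite{Aron}. It is a separable Hilbert space of continuous
functions in which $u(x)=\ip{u}{g_s(x,\cdot)}$. The functions
$g_s(x,\cdot)$ are unit vectors that depend continuously on $x$.
Therefore $G_s\lambda\in\cH_s$ for every finite signed measure $\lambda$,
and
\begin{gather*}
\sup_x|u(x)|\le\|u\|,\qquad \|G_s\lambda\|\le|\lambda|(\R^d),\\
\ip{u}{G_s\lambda}=\int u\ud\lambda .
\end{gather*}
The operator $w\mapsto\ip{w}{u}u$ is denoted by $u\otimes u$.

\newP{Standard results} The following are used without proof.
\begin{itemize}
\item[(i)] \emph{Strong law of large numbers} (LLN)~\cite{LT}. Averages
of i.i.d.\ random vectors in a separable Hilbert space, with integrable
norm, converge in norm to their mean a.s.
\item[(ii)] \emph{Chernoff bound}~\cite{DP}. Let $\bar Y$ be the average
of $n$ independent variables with values in $[0,L]$ and mean $1$. Then
${\sf P}[|\bar Y-1|>\delta]\le2e^{-n\delta^2/(3L)}$ for $0<\delta<1$.
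\item[(iii)] \emph{Fredholm alternative}~\cite{HPC}. On a Hilbert space,
an injective operator of the form identity plus compact has a bounded
inverse.
\end{itemize}

\section{Kernel Approximation of the Gain}
\label{sec:kernel}

\newP{Fixed-point formulation} Let $\nu$ be either $\mu$ or $\mu^N$.
Define two positive continuous functions and two measures by
\[
p_s:=G_s\nu,\quad m_s:=\frac{\nu}{\sqrt{p_s}},\quad
q_s:=G_sm_s,\quad \sigma_s:=\frac{m_s}{q_s}.
\]
For $\nu=\mu$, their finiteness is part of Proposition~\ref{prop:lln}.
The diffusion map of~\cite{TM} is the Markov operator obtained by
normalizing the kernel $g_s(x,y)/\sqrt{p_s(x)p_s(y)}$ with respect to
$\nu$. Constant factors in $g_s$ cancel, and so does $\sqrt{p_s(x)}$.
This leaves
\[
T_sf=\frac{G_s(fm_s)}{q_s}.
\]

From now on $\epsilon>0$ is fixed, and \emph{the subscript is omitted
when $s=\epsilon$}. By~\eqref{eq:sym}, the measure $\pi:=qm$ is invariant
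for $T$. For $\nu=\mu$ it is the measure $\mu^{(\epsilon)}$ of~\cite{TM}.
The fixed-point problem is to find $\phi\in L^1(\pi)$ such that
\begin{equation}
\phi=T\phi+F-c\ \text{ on }\R^d,\qquad \int\phi\ud\pi=0,
\label{eq:fp}
\end{equation}
where the forcing term and its mean are
\[
F:=\int_0^\epsilon T_sh\ud s,\qquad
c:=\frac{1}{\pi(\R^d)}\int F\ud\pi .
\]
When the two choices of $\nu$ are compared, a superscript $N$ marks the
objects built from $\mu^N$, and unmarked objects are built from $\mu$.

For $\nu=\mu^N$, evaluating~\eqref{eq:fp} at the particles gives the
matrix problem
\begin{equation}
\Phi_i=\sum_{j=1}^N{\sf T}_{ij}\Phi_j+F^N(X^i)-c^N,\quad
\sum_{i=1}^N\pi_i\Phi_i=0,
\label{eq:matrix}
\end{equation}
with
\[
{\sf T}_{ij}=\frac{g(X^i,X^j)}{Nq^N(X^i)\sqrt{p^N(X^j)}},\quad
\pi_i=\frac{q^N(X^i)}{N\sqrt{p^N(X^i)}}.
\]
Conversely, $T^N\phi$ depends only on the values of $\phi$ at the
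particles. The right-hand side of~\eqref{eq:fp} thus extends any solution
of~\eqref{eq:matrix} to a solution of~\eqref{eq:fp}. This is the
extension used in~\cite{TM}, and it makes the two problems equivalent.

\begin{remark}
The equations in~\cite{TM} are posed for zero-mean functions, but are
displayed without the constant $c$. Integration against $\pi$ shows that
no other constant allows a solution. Moreover, $c$ need not vanish when
$\int h\ud\mu=0$: for $N=1$ it equals $\epsilon h(X^1)$. The equations
must therefore be read with a centered forcing term, as is done
explicitly in~\cite[(4.2)--(4.4)]{TMM20}. Whenever the uncentered
equation is solvable, it coincides with~\eqref{eq:fp}.
\end{remark}

\newP{Solution formula} The idea is to solve for $u=G(\phi m)$ in place
of $\phi$. For either choice of $\nu$, this function lies in the same
space $\cH$. Write $\gamma_x:=g(x,\cdot)$, and define an operator and a
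vector on $\cH$ by
\begin{equation}
\begin{aligned}
A&:=I-\int\gamma_x\otimes\gamma_x\ud\sigma(x)+q\otimes q,\\
b&:=G(Fm)-cq .
\end{aligned}
\label{eq:A}
\end{equation}
The following is proved in Appendix~\ref{app:formula}.

\medskip
\begin{proposition}
\label{prop:formula}
Suppose that $m$ and $\sigma$ are finite, and that $F$ is any real-valued
function in $L^1(m)$. Then $A$ is invertible, and~\eqref{eq:fp} has
exactly one solution, namely
\begin{equation}
\phi=\frac{A^{-1}b}{q}+F-c .
\label{eq:formula}
\end{equation}
\end{proposition}

\newP{Convergence} It remains to pass to the limit
in~\eqref{eq:formula}. Integrals against $m_s^N$ and $\sigma_s^N$ are
weighted averages over the particles, with weights that depend on the
whole sample. The next proposition allows these weights to be replaced by
their limits, even at the outermost particles. Its proof is in
Appendix~\ref{app:lln}.

\medskip
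\begin{proposition}
\label{prop:lln}
Fix $s>0$. Then $1/p_s\in L^1(\mu)$, the measures $m_s$ and $\sigma_s$
are finite, and $h\in L^1(m_s)$. Almost surely,
\begin{equation}
\max_{i\le N}\left(\Big|\frac{p_s^N(X^i)}{p_s(X^i)}-1\Big|
+\Big|\frac{q_s^N(X^i)}{q_s(X^i)}-1\Big|\right)\to0 .
\label{eq:ratio}
\end{equation}
Consequently, let $\lambda$ be $m_s$ or $\sigma_s$, and let $\Psi$ be a
Borel map into a separable Hilbert space with
$\int\|\Psi\|\ud\lambda<\infty$. Then
\begin{equation}
\int\Psi\ud\lambda^N\to\int\Psi\ud\lambda\quad\text{a.s.}
\label{eq:lln}
\end{equation}
\end{proposition}
\medskip

The forcing term involves all bandwidths $s\in(0,\epsilon]$. It is
handled by bounded convergence in Appendix~\ref{app:forcing}.

\medskip
\begin{proposition}
\label{prop:forcing}
The function $F$ is finite everywhere and belongs to $L^1(m)$. Almost
surely, $F^N\to F$ uniformly on compact sets, and $G(F^Nm^N)\to G(Fm)$
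in $\cH$.
\end{proposition}
\medskip

The three propositions give Theorem~1 of~\cite{TM}; see
Appendix~\ref{app:main}.

\medskip
\begin{theorem}
\label{thm:main}
Assume A1 and A2, and let $\epsilon>0$ be arbitrary.
\begin{itemize}
\item[(i)] For $\nu=\mu$, problem~\eqref{eq:fp} has a unique solution
$\phi^{(\epsilon)}$. It belongs to $L^2(\pi)$.
\item[(ii)] For every $N$ and all positions of the particles,
problem~\eqref{eq:matrix} has a unique solution $\Phi^{(\epsilon,N)}$.
\item[(iii)] Let $\phi^{(\epsilon,N)}$ be the extension of
$\Phi^{(\epsilon,N)}$. Almost surely, for every compact
$\Omega\subset\R^d$,
\[
\lim_{N\to\infty}\ \sup_{x\in\Omega}
|\phi^{(\epsilon,N)}(x)-\phi^{(\epsilon)}(x)|=0 .
\]
\end{itemize}
\end{theorem}
\medskip

\begin{remark}
\label{rem:short}
The implemented algorithm uses $F^N=F=\epsilon h$. For this choice,
Proposition~\ref{prop:forcing} is the case $\Psi(x)=h(x)\gamma_x$
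of~\eqref{eq:lln}, and the convergence proof does not need
Appendix~\ref{app:forcing}. If also $\mu$ has compact support, as
in~\cite[Thm.~4.4]{TMM20}, the Gaussian calculation in
Appendix~\ref{app:lln} is not needed either, because the kernels
$\ell_1,\ell_2$ defined there are bounded on the support.
\end{remark}
\medskip

\begin{example}
Let $\rho$ be the convolution of a Gaussian density of covariance
$\Sigma$ with a compactly supported probability measure. The bimodal
density in the experiments of~\cite{TM} has this form, and it does not
satisfy A1. For each $\delta\in(0,1)$, such a $\rho$ lies between
constant multiples of the Gaussians with covariances
$(1\pm\delta)\Sigma$. The operations in Step~1 of Appendix~\ref{app:lln}
are monotone and act continuously on the exponents, so the strict
inequalities obtained there persist for small $\delta$. The only other
use of A1 is to show that $\phi^{(\epsilon)}\in L^2(\pi)$. All the
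remaining assertions of Theorem~\ref{thm:main} therefore hold for these
densities.
\end{example}

\begin{thebibliography}{99}

\bibitem{Aron} N.~Aronszajn. Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps.
\emph{Appl. Comput. Harmon. Anal.}, 21(1):5--30, 2006.

\bibitem{DW} L.~Devroye and T.~J. Wagner. Distribution-free consistency
results in nonparametric discrimination and regression function
estimation. \emph{Ann. Statist.}, 8(2):231--239, 1980.

\bibitem{DP} D.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure
for the Analysis of Randomized Algorithms}. Cambridge University Press,
2009.

\bibitem{HPC} V.~Hutson, J.~Pym, and M.~Cloud. \emph{Applications of
Functional Analysis and Operator Theory}. Elsevier, 2005.

\bibitem{KS} J.~G. Kemeny and J.~L. Snell. \emph{Finite Markov Chains}.
Van Nostrand, 1960.

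\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach
Spaces}. Springer, 1991.

\bibitem{PS} S.~Pathiraja and W.~Stannat. Analysis of the feedback
particle filter with diffusion map based approximation of the gain.
arXiv:2109.02761, 2021.

\bibitem{RBD} L.~Rosasco, M.~Belkin, and E.~De~Vito. On learning with
integral operators. \emph{J. Mach. Learn. Res.}, 11:905--934, 2010.

\bibitem{SZ} S.~Smale and D.-X. Zhou. Geometry on probability spaces.
\emph{Constr. Approx.}, 30:311--323, 2009.

\bibitem{SS} C.~Spiegelman and J.~Sacks. Consistent window estimation in
nonparametric regression. \emph{Ann. Statist.}, 8(2):240--246, 1980.

\bibitem{TM} A.~Taghvaei and P.~G. Mehta. Gain function approximation in
the feedback particle filter. In \emph{IEEE Conference on Decision and
Control}, 2016. arXiv:1603.05496.

\bibitem{TMM17} A.~Taghvaei, P.~G. Mehta, and S.~P. Meyn. Error estimates
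for the kernel gain function approximation in the feedback particle
filter. arXiv:1612.05606, 2016.

\bibitem{TMM20} A.~Taghvaei, P.~G. Mehta, and S.~P. Meyn. Diffusion
map-based algorithm for gain function approximation in the feedback
particle filter. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8(3), 2020.
arXiv:1902.07263.

\bibitem{LBB} U.~von Luxburg, M.~Belkin, and O.~Bousquet. Consistency of
spectral clustering. \emph{Ann. Statist.}, 36(2):555--586, 2008.

\bibitem{YMM} T.~Yang, P.~G. Mehta, and S.~P. Meyn. Feedback particle
filter. \emph{IEEE Trans. Automat. Control}, 58(10):2465--2480, 2013.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop:formula}}
\label{app:formula}

Since $q$ is bounded, $\pi$ is finite and $L^1(m)\subset L^1(\pi)$.

\emph{Uniqueness.} Let $f\in L^1(\pi)$ satisfy $f=Tf$ and
$\int f\ud\pi=0$. The two sides of $|Tf|\le T|f|$ have the same
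$\pi$-integral, so they agree $\pi$-a.e. Because $g>0$, this forces $f$
to have one sign $m$-a.e. Its mean is zero, so $f=0$ $m$-a.e., and then
$f=Tf=0$ everywhere.

\emph{Invertibility.} The operator
$S:=\int\gamma_x\otimes\gamma_x\ud\sigma(x)$ is self-adjoint. It is
Hilbert--Schmidt, hence compact, because $\sigma$ is finite. Also
$Su=G(u\sigma)=q\,T(u/q)$. In particular $Sq=q$, and so
\begin{equation}
\ip{Au}{q}=\|q\|^2\ip{u}{q}.
\label{eq:Aq}
\end{equation}
If $Au=0$, it follows that $\ip{u}{q}=0$ and $u=Su$. Then $f:=u/q$ lies
in $L^1(\pi)$ and satisfies $f=Tf$ and
$\int f\ud\pi=\int u\ud m=\ip{u}{q}=0$. By uniqueness, $u=0$. The
Fredholm alternative shows that $A$ is invertible.

\emph{Existence.} Let $u:=A^{-1}b$. Since
$\ip{b}{q}=\int(F-c)\ud\pi=0$, identity~\eqref{eq:Aq} gives
$\ip{u}{q}=0$, and hence $u=Su+b$. For $\phi$ as in~\eqref{eq:formula},
the signed measure $\phi m=u\sigma+(F-c)m$ is finite, and
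\[
G(\phi m)=Su+b=u .
\]
Thus $T\phi=u/q=\phi-F+c$ and $\int\phi\ud\pi=\ip{u}{q}=0$. \done

\subsection{Proof of Proposition~\ref{prop:lln}}
\label{app:lln}

Consider the kernels
\[
\ell_1(x,y):=\frac{g_s(x,y)}{p_s(x)},\quad
\ell_2(x,y):=\frac{g_s(x,y)}{q_s(x)\sqrt{p_s(y)}},
\]
and let $D_k(x):=\sup_y\ell_k(x,y)$.

\emph{Step 1: $D_1,D_2\in L^r(\mu)$ for some $r>1$.} Translate and rotate
so that the Gaussian in A1 is centered, with covariance
$\mathrm{diag}(v_1,\ldots,v_d)$. Say that a function has \emph{exponent}
$\alpha(v)$ if it lies between two positive constant multiples of
$\exp(-\frac12\sum_j\alpha(v_j)x_j^2)$. Put $\tau:=2s$. If $f$ has
exponent $\alpha>-1/\tau$, completing the square shows that
$\int g_s(x,y)f(y)\ud y$ and $\sup_yg_s(x,y)f(y)$ both have exponent
$\alpha/(1+\tau\alpha)$. Starting from the exponent $1/v$ of $\rho$, one
obtains in turn
\begin{align*}
p_s&:\quad \frac1{v+\tau},\\
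\sup_y\frac{g_s(\cdot,y)}{\sqrt{p_s(y)}}&:\quad -\frac1{2v+\tau},\\
\frac{\rho}{\sqrt{p_s}}&:\quad \frac{v+2\tau}{2v(v+\tau)},\\
q_s&:\quad \beta:=\frac{v+2\tau}{2v^2+3v\tau+2\tau^2}.
\end{align*}
So $D_1\rho$ has exponent $\frac1v-\frac1{v+\tau}>0$, and $D_2\rho$ has
exponent
\begin{multline}
\frac1v-\beta-\frac1{2v+\tau}\\
=\frac{\tau^2(3v+2\tau)}{v(2v+\tau)(2v^2+3v\tau+2\tau^2)}>0 .
\label{eq:gap}
\end{multline}
The exponents of $D_k^r\rho$ remain positive for $r$ slightly larger
than $1$, which proves the claim.

In particular $1/p_s=D_1\in L^1(\mu)$, so $1,h\in L^1(m_s)$ by
Cauchy--Schwarz. The measure $\sigma_s$ is finite because its density
with respect to $\mu$ is $\ell_2(x,x)\le D_2(x)$.

\emph{Step 2: Convergence.} Let $(\ell,D)$ be either pair $(\ell_k,D_k)$,
and note that $\int\ell(x,y)\ud\mu(y)=1$. By the LLN, a.s.\ for all large
$N$,
\[
\max_{i\le N}D(X^i)\le\Big(\sum_{i\le N}D(X^i)^r\Big)^{1/r}\le L_N,
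\]
where $L_N:=2\|D\|_{L^r(\mu)}N^{1/r}$. Condition on a value of $X^i$ with
$D(X^i)\le L_N$. The variables $\ell(X^i,X^j)$, $j\le N$, $j\ne i$, are
then independent, with values in $[0,L_N]$ and mean $1$. Let $\bar Y_i$
be their average. For $0<\delta<1$, the Chernoff bound gives
\begin{multline*}
{\sf P}\big[\exists\, i\le N:\ D(X^i)\le L_N,\
|\bar Y_i-1|>\delta\big]\\
\le2N e^{-(N-1)\delta^2/(3L_N)} .
\end{multline*}
This is summable in $N$ because $r>1$. The omitted term $\ell(X^i,X^i)$
is at most $L_N=o(N)$. By Borel--Cantelli,
\[
\max_{i\le N}\Big|\frac1N\sum_{j=1}^N\ell(X^i,X^j)-1\Big|\to0
\quad\text{a.s.}
\]
For $\ell_1$ this is the first half of~\eqref{eq:ratio}. The second half
then follows from
\[
\frac{q_s^N(X^i)}{q_s(X^i)}=\frac1N\sum_{j=1}^N\ell_2(X^i,X^j)
\sqrt{\frac{p_s(X^j)}{p_s^N(X^j)}} .
\]
Finally, write $\lambda=w\mu$, where $w$ is $p_s^{-1/2}$ or
$p_s^{-1/2}/q_s$. By~\eqref{eq:ratio}, $\int\Psi\ud\lambda^N$ differs in
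norm from $\int\Psi w\ud\mu^N$ by at most $o(1)\int\|\Psi\|w\ud\mu^N$.
The LLN gives~\eqref{eq:lln}. \done

\subsection{Proof of Proposition~\ref{prop:forcing}}
\label{app:forcing}

For either choice of $\nu$, the function $p_s\le1$ is nondecreasing in
$s$, and the definitions give
\begin{equation}
(T_sh)\,m=\eta_s\sigma_s,\qquad
\eta_s:=G_s(hm_s)\sqrt{p_s/p_\epsilon}.
\label{eq:eta}
\end{equation}
Let $B_R$ be the closed ball of radius $R$ about the origin. The
following deterministic bounds are uniform in $s$.

\medskip
\begin{lemma}
\label{lem:bound}
Let $\nu$ be $\mu$ or $\mu^N$, and put $H:=\|h\|_{L^2(\nu)}$. There is a
constant $\kappa$, depending only on $d$, such that for $0<s\le\epsilon$
and $\nu(B_R)>0$,
\begin{align}
\sup_{B_R}T_s|h|&\le\sup_{B_{4R}}|h|+\frac{\kappa H}{\nu(B_R)},
\label{eq:local}\\
\int T_s|h|\ud m&\le\kappa^2H
\Big(\int\frac{\mathrm{d}\nu}{p_{\epsilon/4}}\Big)^{1/2}.
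\label{eq:global}
\end{align}
\end{lemma}
\medskip

\emph{Proof:} One may assume $h\ge0$. Let $\lambda\ne0$ be a finite
positive measure. On a cube $Q$ of side $\sqrt s$ one has
$G_s\lambda\ge e^{-d/4}\lambda(Q)$, so the measure $\lambda/G_s\lambda$
gives $Q$ mass at most $e^{d/4}$. Summing over a grid of such cubes with
a vertex at $x$ bounds $G_{2s}(\lambda/G_s\lambda)(x)$ by a constant
$\kappa=\kappa(d)\ge1$. The choices $\lambda=\nu$ and $\lambda=m_s$ give
\begin{equation}
G_{2s}(\nu/p_s)\le\kappa,\qquad G_{2s}\sigma_s\le\kappa .
\label{eq:cover}
\end{equation}
The same bounds hold for $G_s$, since $g_s\le g_{2s}$. By
Cauchy--Schwarz, for $f\in L^2(\nu)$,
\begin{equation}
\big(G_s(fm_s)\big)^2\le\kappa\,G_s(f^2\nu).
\label{eq:cs}
\end{equation}

Let $x\in B_R$, and let $f$ equal $h$ outside $B_{4R}$ and zero inside.
Then~\eqref{eq:cs} gives $G_s(fm_s)(x)\le\kappa He^{-9R^2/(8s)}$, while
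$q_s(x)\ge p_s(x)\ge e^{-R^2/s}\nu(B_R)$. Hence
$T_sf(x)\le\kappa H/\nu(B_R)$. Since $T_s$ is Markov,
$T_s(h-f)\le\sup_{B_{4R}}h$. This proves~\eqref{eq:local}.

The left-hand side of~\eqref{eq:global} is $\int\eta_s\ud\sigma_s$. If
$s\ge\epsilon/4$, then $p_{\epsilon/4}\le p_s\le p_\epsilon$.
By~\eqref{eq:sym} and~\eqref{eq:cover},
\[
\int\eta_s\ud\sigma_s\le\int G_s(hm_s)\ud\sigma_s
\le\kappa\int\frac{h\ud\nu}{\sqrt{p_{\epsilon/4}}},
\]
and Cauchy--Schwarz gives~\eqref{eq:global}. If $s<\epsilon/4$, the
inequality $|x-z|^2\le2|x-y|^2+2|y-z|^2$ yields
\[
p_\epsilon(x)\ge g_{\epsilon/2}(x,y)\,p_{\epsilon/2}(y)
\ge g_{2s}(x,y)\,p_{\epsilon/4}(y).
\]
As $g_s=g_{2s}^2$, it follows that
$p_s/p_\epsilon\le G_{2s}(\nu/p_{\epsilon/4})$. Now use Cauchy--Schwarz
and~\eqref{eq:cs}, followed by~\eqref{eq:sym} and~\eqref{eq:cover}:
\begin{align*}
\Big(\int\eta_s\ud\sigma_s\Big)^2
&\le\kappa\int G_s(h^2\nu)\ud\sigma_s
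\int G_{2s}\Big(\frac{\nu}{p_{\epsilon/4}}\Big)\ud\sigma_s\\
&\le\kappa^3H^2\int\frac{\mathrm{d}\nu}{p_{\epsilon/4}} .
\end{align*}
This proves the lemma. \done

\medskip
For $\nu=\mu$, the lemma shows that $F$ is finite and lies in $L^1(m)$.
Fix an integer $R\ge1$. For $0<s\le\epsilon$, let
\[
e_N(s):=\sup_{B_R}|T_s^Nh-T_sh|
+\|G(\eta_s^N\sigma_s^N)-G(\eta_s\sigma_s)\| .
\]
This is jointly measurable in $s$ and the sample. By~\eqref{eq:eta}, it
suffices to prove that $\int_0^\epsilon e_N(s)\ud s\to0$ a.s.

Fix $s$; the limits in this paragraph hold a.s. By~\eqref{eq:lln},
$q_s^N\to q_s$ and $G_s(hm_s^N)\to G_s(hm_s)$ in $\cH_s$, hence uniformly
on $\R^d$. Since $\min_{B_R}q_s>0$, the first term of $e_N(s)$ tends to
zero. Since $p_s\le p_\epsilon$, the function $\eta_s$ is bounded,
and~\eqref{eq:ratio} at the bandwidths $s$ and $\epsilon$ gives
$\delta_N:=\max_{i\le N}|\eta_s^N(X^i)-\eta_s(X^i)|\to0$. The second term
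of $e_N(s)$ is at most
\[
\delta_N\,\sigma_s^N(\R^d)+\|G(\eta_s\sigma_s^N)-G(\eta_s\sigma_s)\|,
\]
which tends to zero by~\eqref{eq:lln}.

By Fubini's theorem, almost surely $e_N(s)\to0$ for almost every $s$. By
the LLN and~\eqref{eq:ratio}, the quantities $\|h\|_{L^2(\mu^N)}$,
$\mu^N(B_R)$ and $\int\mathrm{d}\mu^N/p^N_{\epsilon/4}$ converge a.s.\ to
their counterparts for $\mu$. Lemma~\ref{lem:bound} therefore gives
$\limsup_N\sup_{s\le\epsilon}e_N(s)<\infty$ a.s. Bounded convergence
completes the proof. \done

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Existence and uniqueness.} The hypotheses of
Proposition~\ref{prop:formula} hold for $\mu$ by
Propositions~\ref{prop:lln} and~\ref{prop:forcing}. They hold for $\mu^N$
because the measures have finite support and
$|F^N|\le\epsilon\max_{i\le N}|h(X^i)|$.

\emph{Convergence.} All limits below hold a.s. Apply~\eqref{eq:lln} to
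$\Psi(x)=\gamma_x$ in $\cH$, and to $\Psi(x)=\gamma_x\otimes\gamma_x$ in
the space of Hilbert--Schmidt operators on $\cH$. This gives $q^N\to q$
in $\cH$ and $A^N\to A$ in operator norm. Since
$c=\ip{G(Fm)}{q}/\|q\|^2$, Proposition~\ref{prop:forcing} gives
$c^N\to c$ and $b^N\to b$. Inversion is continuous at the invertible
operator $A$, so
\[
(A^N)^{-1}b^N\to A^{-1}b\quad\text{in }\cH .
\]
Convergence in $\cH$ implies uniform convergence. On a compact set,
$q$ is bounded away from zero and $F^N\to F$ uniformly.
Formula~\eqref{eq:formula} now gives (iii).

\emph{Square integrability.} This last assertion of (i) was not used
above. The function $u=A^{-1}b$ is bounded, so
$\int(u/q)^2\ud\pi=\int u^2\ud\sigma<\infty$. Taking $f=1$
in~\eqref{eq:cs} gives $\pi\le\sqrt\kappa\,\mu$, so it is enough to show
that $F\in L^2(\mu)$. By Jensen's inequality and~\eqref{eq:sym},
\[
\int(T_sh)^2\ud\mu\le\int h^2\,\frac{G_s(\mu/q_s)}{\sqrt{p_s}}\ud\mu .
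\]
By~\eqref{eq:gap}, the exponent of $\rho/q_s$ exceeds $1/(2v+\tau)$. The
exponent of $G_s(\mu/q_s)$ thus exceeds $1/(2v+2\tau)$, which is that of
$\sqrt{p_s}$. So the fraction is bounded. The bound is uniform in
$s\le\epsilon$: each Gaussian integration contributes a factor
$\prod_j\big(2\pi\tau/(1+\tau\alpha(v_j))\big)^{1/2}$ with
$0<\alpha(v)\le1/v$, and the powers of $\tau$ cancel in the fraction.
Hence $\sup_{s\le\epsilon}\|T_sh\|_{L^2(\mu)}<\infty$, and
$F\in L^2(\mu)$. \done

\end{document}
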